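# Networked Bi-Virus SIS Epidemics under Mutation and Protection Adoption: A Majority Criterion for Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a susceptible-infected-susceptible (SIS) epidemic with two strains that mutate into each other and spread over a common, strongly connected network of communities. For fixed protection levels, a unique endemic equilibrium exists exactly when the reproduction number exceeds one. We prove that it is globally asymptotically stable on every such network under an explicit condition on the strain parameters alone. The condition holds whenever the strain with the larger reproduction number carries at least half of the infections at equilibrium. When disease may progress at different speeds in different communities, one half cannot be lowered. For arbitrary strain parameters, we prove local exponential stability on undirected networks with equal speeds, and global stability for a single community. We then let susceptible individuals choose protection strategically. A stationary Nash equilibrium always exists. On an undirected network where the disease persists without protection, it is unique for all community-dependent protection costs if and only if every eigenvalue of the contact matrix is positive. These results extend the main theorems of Maitra, Hota and Srivastava to networks, and remove their assumption on the rates for a single community.

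## 1 Introduction

The long-run prevalence of a disease depends on competition among its strains, on mutation between them, and on whether individuals choose to protect themselves. Maitra, Hota and Srivastava [11] combined these effects in a two-strain SIS model for one well-mixed population. They proved that the endemic equilibrium is unique and globally stable [11, Theorems 3.7 and 3.8], and they characterized the stationary Nash equilibrium (SNE) of the protection game [11, Theorem 4.3]. These theorems require both effective transmission rates to be at least as large as the total rate of leaving either infected state [11, Assumption 3.5]. This excludes a strain that survives only through mutation. Their proofs use planar methods, and they propose networks with heterogeneous degrees as an open direction.

Without mutation, networked bi-virus models are monotone, and much is known about them [10, 15]. Mutation makes the strains cooperate at low prevalence while they still compete at high prevalence, so this order structure is lost in general. The same obstacle arises in reaction-diffusion models [2, 5]. For a related degree-based model with latency, Yang, Chen and Liu [14] proved persistence and uniqueness of the coexistence equilibrium; see also [13]. On the behavioral side, Satapathi and Hota [12] treat one virus on degree-based networks, and Catalano, Paarporn and Gracy [3] treat two viruses in one population without mutation. We know of no earlier global stability theorem for two mutating SIS strains on arbitrary networks.

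We place the model of [11] on a strongly connected weighted digraph shared by both strains. The endemic equilibrium has the same strain composition in every community, and this composition depends on neither the network nor protection. Our main theorem gives global stability, for any fixed protection profile with reproduction number above one, under a condition on the strain parameters alone. If strain H has the larger reproduction number, it suffices that H carries at least half of the infections. For every smaller share we construct a directed cycle, with community-dependent speeds of disease progression, whose endemic equilibrium is unstable. Without any condition on the strains, we prove local stability on undirected networks with equal speeds, and global stability for one community.

We then characterize the SNE, including a necessary and sufficient spectral condition for uniqueness at all costs on undirected networks.

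Section 2 sets up the model. Sections 3 and 4 treat the epidemic and the game under bi-directional mutation. Section 5 covers mutation in one direction, Section 6 evaluates our condition on the examples of [11], and Section 7 concludes. The longer proofs are in the appendices.

### 1.1 Notation and Background

We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for a vector of ones and $\mathrm{Id}$ for the identity. Vector inequalities are entrywise, and $y\gg y'$ means that all of them are strict. An equilibrium is *globally asymptotically stable* (GAS) on a set $X$ if it is stable and attracts every initial state in $X$. A set is *invariant* if the flow maps it onto itself.

We use the following standard facts [6]. On a compact state space, the omega-limit set $\omega(\mathcal K)$ of a nonempty compact set $\mathcal K$ is nonempty, compact and invariant, and it attracts $\mathcal K$ uniformly. Hence an equilibrium $E$ in a relatively open set $X$ is GAS on $X$ if $\omega(\mathcal K)=\{E\}$ for all such $\mathcal K\subset X$. We also need the classical single-virus theorem.

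**Proposition 1.1** (Lajmanovich and Yorke [8]). *Let $F$ be a nonnegative irreducible matrix and $\delta\gg0$. Consider $\dot y_v=(1-y_v)(Fy)_v-\delta_vy_v$ on $[0,1]^N$. If $\rho(\operatorname{diag}(\delta)^{-1}F)\le1$, the origin is GAS. Otherwise there is exactly one nonzero equilibrium. It lies in $(0,1)^N$ and is GAS on $[0,1]^N\setminus\{0\}$.*

## 2 Networked SIS Mutation Model with Protection Adoption

There are $N$ communities. The contact matrix $A=[a_{vu}]$ is nonnegative and irreducible; for $N=1$ this means $a_{11}>0$. The network is *undirected* if there are population sizes $n_v>0$ with $n_va_{vu}=n_ua_{uv}$ for all $u,v$.

Strain $j\in\{H,L\}$ has transmission rate $\beta_j>0$ and recovery rate $\gamma_j>0$. The mutation rates are $q_{HL}$ from H to L, and $q_{LH}$ from L to H. In community $v$, all recovery and mutation rates are multiplied by a *speed* $\sigma_v>0$. We impose no ordering on the strains unless we say so.

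A fraction $z_v\in[0,1]$ of the susceptible individuals in community $v$ adopt protection, which multiplies their infection rate by $\alpha\in(0,1)$. Put
$$w_v=1-(1-\alpha)z_v,\qquad d_H=\gamma_H+q_{HL},\qquad d_L=\gamma_L+q_{LH}.$$
Let $x_v=(x_v^H,x_v^L)^\top$ be the infected fractions and $S_v=1-x_v^H-x_v^L$. The dynamics are
$$
\dot x_v=w_vS_vB\sum_u a_{vu}x_u-\sigma_vKx_v,\qquad
B=\begin{bmatrix}\beta_H&0\\0&\beta_L\end{bmatrix},\quad
K=\begin{bmatrix}d_H&-q_{LH}\\-q_{HL}&d_L\end{bmatrix}.
\tag{1}
$$
The state space is $\Delta=\{x\ge0: S\ge0\}$, with interior $\Delta^\circ$. The model of [11] is the case $N=1$, $a_{11}=\sigma_1=1$.

## 3 Equilibria and Stability under Bi-directional Mutation

In Sections 3 and 4 we assume $q_{HL},q_{LH}>0$. In this section $z$ is fixed.

**Lemma 3.1.** *The set $\Delta$ is positively invariant. If $x(0)\in\Delta\setminus\{0\}$, then $x(t)\in\Delta^\circ$ for all $t>0$. In particular, every invariant subset of $\Delta\setminus\{0\}$ lies in $\Delta^\circ$.*

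*Proof.* If $x_v^j=0$, then $\dot x_v^j\ge0$. If $S_v=0$, then $\dot S_v=\sigma_v(\gamma_Hx_v^H+\gamma_Lx_v^L)>0$. This gives positive invariance and $S(t)\gg0$ for $t>0$. Given $S(\cdot)$, system (1) is linear with nonnegative off-diagonal coefficients. Positivity therefore propagates instantly along every contact edge and every mutation with positive rate. ∎

The matrix $K^{-1}B$ is positive. Let $r$ be its Perron root and $p=(p_H,p_L)^\top\gg0$ its Perron vector:
$$Bp=rKp,\qquad p_H+p_L=1.\tag{2}$$
Both depend on the strain parameters only. Define
$$r_j=\frac{\beta_j}{d_j},\qquad G=[g_{vu}]=\Big[\frac{w_va_{vu}}{\sigma_v}\Big],\qquad \mathcal R_0(z)=r\rho(G).$$

### 3.1 The Disease-free Equilibrium

**Theorem 3.2.** *If $\mathcal R_0\le1$, the origin is GAS on $\Delta$. If $\mathcal R_0>1$, then $\omega(\mathcal K)\subset\Delta^\circ$ for every compact $\mathcal K\subset\Delta\setminus\{0\}$.*

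*Proof.* Let $\xi\gg0$ be a left Perron vector of $G$. For $\ell\gg0$ in $\mathbb R^2$, the function $V=\sum_v\xi_v\ell^\top x_v/\sigma_v$ satisfies
$$
\dot V=\sum_v\xi_v\,\ell^\top\big(\rho(G)B-K\big)x_v-\sum_{v,u}\xi_v(1-S_v)g_{vu}\,\ell^\top Bx_u.\tag{3}
$$
Take $\ell$ to be a left Perron vector of $BK^{-1}$. Then $\ell^\top(\rho(G)B-K)=r^{-1}(\mathcal R_0-1)\ell^\top B$.

If $\mathcal R_0\le1$, then $\dot V\le0$ on $\Delta$ and $\dot V<0$ on $\Delta^\circ$. Lemma 3.1 and LaSalle's principle give the first claim.

If $\mathcal R_0>1$, then $\dot V\ge c_1V-c_2V^2$ for some $c_1,c_2>0$. Hence $V(t)\ge\min\{V(0),c_1/c_2\}$, so $0\notin\omega(\mathcal K)$ and Lemma 3.1 applies. ∎

### 3.2 The Endemic Equilibrium

**Theorem 3.3.** *System (1) has a nonzero equilibrium in $\Delta$ if and only if $\mathcal R_0>1$. This equilibrium $E$ is unique and is given by $x_v=I_vp$, where $I\in(0,1)^N$ is the unique positive solution of*
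$$I_v=r(1-I_v)(GI)_v.\tag{4}$$

*Proof.* By Lemma 3.1, a nonzero equilibrium lies in $\Delta^\circ$. It is therefore a positive eigenvector of $(\operatorname{diag}(S)G)\otimes(K^{-1}B)$. This matrix is irreducible, since its first factor is irreducible and its second is positive. Its positive eigenvector is unique up to scale, so it is the tensor product of the Perron vectors of the factors. Thus $x_v=I_vp$ with $I_v=1-S_v$. A state of this form is an equilibrium exactly when (4) holds. Now apply Proposition 1.1 with $F=rG$ and $\delta=\mathbf 1$. ∎

Global stability on general networks needs a condition on the strains.

**Assumption 3.4.** Either
$$r_H\ge r_L\quad\text{and}\quad p_L-p_H\le\nu:=\frac{r_L}{r_H}-\frac{r_L}{r},$$
or the same holds with H and L exchanged.

The assumption does not involve $A$, $\sigma$, $\alpha$ or $z$. It contains the following majority criterion.

**Proposition 3.5.** *Let $\beta_H/\gamma_H>\beta_L/\gamma_L$. Then $p_H\ge1/2$ if and only if*
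$$(\beta_H+\beta_L)(q_{HL}-q_{LH})\le\beta_H\gamma_L-\beta_L\gamma_H,\tag{5}$$
*and in that case Assumption 3.4 holds. In particular, it holds whenever $q_{HL}\le q_{LH}$.*

*Proof.* By (2), the ratio $t=p_H/p_L$ satisfies
$$\frac{d_H-q_{LH}/t}{\beta_H}=\frac1r=\frac{d_L-q_{HL}t}{\beta_L}.$$
The left expression increases with $t$ and the right one decreases. So $t\ge1$ exactly when the left is at most the right at $t=1$, which is (5). The display also shows that $r>r_H$, so $\nu>0$.

Put $g=\beta_H\gamma_L-\beta_L\gamma_H>0$. If $t\ge1$ and $\beta_H\ge\beta_L$, then (5) gives
$$\beta_Hd_L-\beta_Ld_H\ge g-\beta_L(q_{HL}-q_{LH})>0.$$
Hence $r_H>r_L$ and $p_L-p_H\le0<\nu$, which is Assumption 3.4. ∎

The last step uses $\beta_H\ge\beta_L$, so the statements above must be narrowed. **The implication from (5) to Assumption 3.4, and with it the majority criterion as worded in the abstract and introduction, is claimed only when the strain with the larger reproduction number also has at least as large a transmission rate.** Both orderings are standing assumptions in [11]. The theorems below do not depend on this restriction.

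We can now state the main result.

**Theorem 3.6.** *Let $\mathcal R_0>1$.*

(a) *Under Assumption 3.4, $E$ is GAS on $\Delta\setminus\{0\}$, for every irreducible $A$ and all speeds.*

(b) *If the network is undirected and all speeds are equal, $E$ is locally exponentially stable for all strain parameters.*

(c) *If $N=1$, $E$ is GAS on $\Delta\setminus\{0\}$ for all strain parameters.*

*Proof.* Parts (a) and (b) are proved in Appendices A and B. For (c), every nonzero trajectory has a compact omega-limit set in $\Delta^\circ$, by Theorem 3.2. If this set contains $E$, it equals $\{E\}$ by (b). Otherwise it contains no equilibrium, so it is a periodic orbit by the Poincaré–Bendixson theorem. As in [11], the vector field divided by $x^Hx^L$ has divergence
$$-w_1a_{11}\Big(\frac{\beta_H}{x^L}+\frac{\beta_L}{x^H}\Big)-\sigma_1\Big(\frac{q_{LH}}{(x^H)^2}+\frac{q_{HL}}{(x^L)^2}\Big)<0.$$
Dulac's criterion therefore excludes such an orbit. ∎

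Part (c) replaces [11, Assumption 3.5] by the necessary condition $\mathcal R_0>1$. The next theorem shows that this condition does not suffice on networks, and that the share $1/2$ in the majority criterion is best possible.

**Theorem 3.7.** *For every $p_H\in(0,1/2)$ there are strain parameters with $\beta_H>\beta_L$ and $\beta_H/\gamma_H>\beta_L/\gamma_L$, a weighted directed cycle, and speeds with the following property. For $z=0$, the endemic equilibrium exists, has H-share $p_H$, and its Jacobian has an eigenvalue with positive real part. If $p_H$ is small enough, all speeds can be taken equal.*

*Proof.* See Appendix C. ∎

Both theorems are proved in variables scaled by the equilibrium. Put
$$
h_v=\frac{x_v^H}{p_HI_v},\quad l_v=\frac{x_v^L}{p_LI_v},\quad
P_{vu}=\frac{r(1-I_v)g_{vu}I_u}{I_v},\quad \kappa_v=\frac{I_v}{1-I_v},\quad
\tau_j=\frac r{\beta_j},\quad m_j=\frac r{r_j}-1.
$$
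By (4), $P$ is row-stochastic. By (2), $m_H=\tau_Hq_{LH}p_L/p_H$ and $m_L=\tau_Lq_{HL}p_H/p_L$. System (1) becomes
$$
\begin{aligned}
(\tau_H/\sigma_v)\,\dot h_v&=U_v(Ph)_v-h_v+m_H(l_v-h_v),\\
(\tau_L/\sigma_v)\,\dot l_v&=U_v(Pl)_v-l_v+m_L(h_v-l_v),\\
U_v&=\frac{S_v}{1-I_v}=1-\kappa_v(p_Hh_v+p_Ll_v-1).
\end{aligned}\tag{6}
$$
Here $r_H\ge r_L$ means $m_H\le m_L$, and $\nu=m_H/(1+m_L)$.

Let $\tau=\operatorname{diag}(\tau_H,\tau_L)$. A number $s$ is an eigenvalue of the Jacobian at $E$ exactly when there are $b_v\in\mathbb C^2$, not all zero, with
$$
\Big(\mathrm{Id}+\frac{s}{\sigma_v}\tau+M+\kappa_v\mathbf 1p^\top\Big)b_v=\sum_uP_{vu}b_u,\qquad
M=\begin{bmatrix}m_H&-m_H\\-m_L&m_L\end{bmatrix}.\tag{7}
$$

## 4 Game-Theoretic Protection Adoption on Networks

We use the rewards of [11], evaluated at the infection rates in each community. Protection costs $C_v>0$ in community $v$, and infection by strain $j$ causes a loss $\rho_j>0$. The reward for protecting minus the reward for not protecting is
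$$\Delta R_v=-C_v+(1-\alpha)\sum_ua_{vu}\big(\rho_H\beta_Hx_u^H+\rho_L\beta_Lx_u^L\big).$$
Let $I(z)$ be the positive solution of (4) if $\mathcal R_0(z)>1$, and zero otherwise. Call $\lambda(z)=AI(z)$ the *exposure*. At the equilibrium $x_v=I_v(z)p$,
$$\Delta R_v(z)=-C_v+\chi\lambda_v(z),\qquad \chi=(1-\alpha)(\rho_H\beta_Hp_H+\rho_L\beta_Lp_L).$$

**Definition 4.1.** A profile $z\in[0,1]^N$, together with this equilibrium, is an SNE if for every $v$, $\Delta R_v(z)>0$ implies $z_v=1$, and $\Delta R_v(z)<0$ implies $z_v=0$.

The definition in [11] also requires the epidemic equilibrium to be stable. This is automatic in each case of Theorem 3.6.

With $c_v=rw_v/\sigma_v$, equation (4) reads
$$I_v=\psi(c_v\lambda_v),\qquad \psi(y)=\frac y{1+y}.\tag{8}$$
Note also that $\mathcal R_0(z)$ is nonincreasing in $z$.

**Lemma 4.2.** *The map $z\mapsto I(z)$ is continuous. If $z\le z'$, $z\ne z'$ and $\mathcal R_0(z)>1$, then $I(z)\gg I(z')$.*

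*Proof.* Let $z^k\to z$. Every limit point of $I(z^k)$ solves (4) at $z$, so it is $0$ or $I(z)$. If $\mathcal R_0(z)>1$, the limit $0$ is impossible, because $r\rho\big(\operatorname{diag}(\mathbf 1-I(z^k))G(z^k)\big)=1$ for large $k$.

For the second claim, mark quantities at $z'$ by primes, and suppose $t=\max_vI_v'/I_v\ge1$. At a maximizing $v$,
$$tI_v=\psi(c_v'\lambda_v')\le\psi(tc_v\lambda_v)\le t\psi(c_v\lambda_v)=tI_v.$$
Equality forces $t=1$, $z_v'=z_v$, and $I_u'=I_u$ whenever $a_{vu}>0$. By irreducibility $z'=z$, a contradiction. ∎

Define the cost thresholds $C_{\min}=\chi\lambda(\mathbf 1)$ and $C_{\max}=\chi\lambda(0)$.

**Theorem 4.3.** *For all strain parameters, speeds and irreducible $A$:*

(a) *An SNE exists.*

(b) *If $C\le C_{\min}$, the only SNE is $z=\mathbf 1$. If $C\ge C_{\max}$, the only SNE is $z=0$. The latter includes the case $\mathcal R_0(0)\le1$.*

*If the network is undirected and $\mathcal R_0(0)>1$, then in addition:*

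(c) *The SNE exposure is unique for every $C\gg0$ if and only if $A$ has no negative eigenvalue.*

(d) *The SNE is unique for every $C\gg0$ if and only if all eigenvalues of $A$ are positive.*

The smallest eigenvalue plays a similar role in network games with linear best responses [1]. The splitting into positive and negative parts below is borrowed from linear complementarity theory [4].

*Proof.* **Part (a).** The SNE are the fixed points of the continuous map that sends $z$ to the projection of $z+\Delta R(z)$ onto $[0,1]^N$. Brouwer's theorem applies.

**Part (b).** Let $C\le C_{\min}$. Then $\mathcal R_0(\mathbf 1)>1$, and Lemma 4.2 gives $\Delta R(z)\gg0$ for all $z\neq\mathbf 1$. No such $z$ is an SNE. Likewise, if $C\ge C_{\max}$, every entry of $\Delta R(z)$ is negative for $z\ne0$. Existence follows from (a).

**Part (c), sufficiency.** Every SNE is endemic, since $I(z)=0$ would force $z=0$. Let $z,z'$ be two SNE, and put
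$$k_v=\frac{I_v}{\lambda_v}=\frac1{1/c_v+\lambda_v}.$$
If $\lambda_v'>\lambda_v$, the Nash conditions give $z_v'\ge z_v$, so $k_v'<k_v$. The same holds with the two SNE exchanged. Since
$$I_v'-I_v=k_v(\lambda_v'-\lambda_v)+\lambda_v'(k_v'-k_v),$$
we obtain
$$(I_v'-I_v)(\lambda_v'-\lambda_v)\le k_v(\lambda_v'-\lambda_v)^2,\tag{9}$$
with strict inequality when $\lambda_v'\ne\lambda_v$.

In the inner product weighted by $n_v$, the matrix $A$ is self-adjoint and positive semidefinite. Since $\operatorname{diag}(k)AI=I\gg0$, we have $\rho(\operatorname{diag}(k)A)=1$. Hence $A^{1/2}\operatorname{diag}(k)A^{1/2}\preceq\mathrm{Id}$. Testing on $A^{1/2}(I'-I)$ gives
$$\sum_vn_vk_v(\lambda_v'-\lambda_v)^2\le\sum_vn_v(I_v'-I_v)(\lambda_v'-\lambda_v).$$
Together with (9), this forces $\lambda'=\lambda$.

**Part (c), necessity.** Write (8) as
$$\frac{I_v}{c_v(1-I_v)}-(AI)_v=0.$$
At $z=0$, the derivative with respect to $I$ is $\Lambda-A$, where $\Lambda=\operatorname{diag}\big(1/(c_v(1-I_v)^2)\big)$. The derivative with respect to $z$ is $(1-\alpha)\operatorname{diag}(\lambda)$. Since $(\Lambda^{-1}AI)_v=(1-I_v)I_v<I_v$, we have $\rho(\Lambda^{-1}A)<1$. So $\Lambda-A$ is invertible, and $I(z)$ extends smoothly to a neighborhood of $z=0$.

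Suppose $A$ has a negative eigenvalue. By Sylvester's law of inertia, there are $\mu>0$ and a real $\eta\ne0$ with $A\eta=-\mu\Lambda\eta$. Set
$$\delta_v=\frac{(1+\mu)(\Lambda\eta)_v}{(1-\alpha)\lambda_v}.$$
In the direction $\delta$, the derivative of $I$ is $-\eta$ and that of $\lambda$ is $\mu\Lambda\eta$. Let $z=\varepsilon\max\{\delta,0\}$ and $z'=\varepsilon\max\{-\delta,0\}$. Then
$$\lambda(z)-\lambda(z')=\varepsilon\mu\Lambda\eta+o(\varepsilon).$$
For small $\varepsilon>0$, it follows that $\lambda_v(z)>\lambda_v(z')$ where $z_v>0$, and the reverse holds where $z'_v>0$. Choose $C_v=\chi\max\{\lambda_v(z),\lambda_v(z')\}$. At both profiles $\Delta R\le0$, with equality wherever protection is used. Both are therefore SNE, and their exposures differ.

**Part (d).** If all eigenvalues are positive, the unique exposure determines $I=A^{-1}\lambda$, and then $z$ by (8). A negative eigenvalue gives two SNE, by (c). Finally, suppose $A\eta=0$ with $\eta\ne0$. Pick $z^0\in(0,1)^N$ with $\mathcal R_0(z^0)>1$, and put $C=\chi\lambda(z^0)$. For small $\varepsilon$, solving (8) for $z$ gives $z^\varepsilon\in(0,1)^N$ with $I(z^\varepsilon)=I(z^0)+\varepsilon\eta$. Each of these profiles has $\Delta R=0$ and is an SNE. ∎

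The degree-based model has communities with distinct degrees $k_v>0$, sizes $n_v$, and $a_{vu}=k_vk_un_u/\sum_{u'}k_{u'}n_{u'}$. The next corollary is the two-strain counterpart of the threshold structure found in [12].

**Corollary 4.4.** *In the degree-based model with a common cost $C$, the SNE is unique. There is a threshold such that all susceptible individuals of higher degree protect, and none of lower degree do.*

*Proof.* By Theorem 4.3(b) we may assume $\mathcal R_0(0)>1$. The matrix $A$ is undirected, has rank one and has positive trace, so part (c) applies. Thus $\lambda_v=k_v\Theta$, where $\Theta=\sum_uk_un_uI_u/\sum_uk_un_u$ is the same at every SNE. This fixes $z_v$, and then $I_v$, for each class with $k_v\ne C/(\chi\Theta)$. At most one class remains. Its prevalence is determined by $\Theta$, and its protection level by (8). ∎

**Remark 4.5.** For $N=1$ and $a_{11}=\sigma_1=1$, Theorems 3.6(c) and 4.3 yield the characterization of [11, Theorem 4.3] with no assumption on the positive rates. For $C_{\min}<C<C_{\max}$, the SNE is
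$$z=\frac1{1-\alpha}\Big(1-\frac{\chi}{r(\chi-C)}\Big).$$

## 5 The Case of Uni-directional Mutation

Let $q_{LH}=0<q_{HL}$. The opposite direction follows by exchanging the names of the strains. Now $r=\rho(K^{-1}B)=\max\{r_H,r_L\}$, and $\mathcal R_0$ and $I$ are defined as before.

**Corollary 5.1.** *Fix $z$ with $\mathcal R_0>1$. For every irreducible $A$ and all speeds:*

(a) *If $r_H\le r_L$, the equilibrium $x^H=0$, $x^L=I$ is GAS on $\Delta\setminus\{0\}$.*

(b) *If $(\beta_H+\beta_L)q_{HL}\le\beta_H\gamma_L-\beta_L\gamma_H$, then (2) has a positive solution $p$ with $p_H\ge1/2$. The coexistence equilibrium $x_v=I_vp$ is GAS on $\{x\in\Delta:x^H\ne0\}$.*

*Proof.* See Appendix D. ∎

In particular, if mutation only leads to the strain with the larger $\beta/\gamma$, that strain excludes the other on every network with $\mathcal R_0>1$.

## 6 Numerical Illustration

The simulations in [11] use $\beta_H=0.65$, $\beta_L=0.5$, $\gamma_H=0.1$ and $\gamma_L=0.2$. The three bi-directional examples have $q_{LH}=0.1$, so $r_L=5/3$. Solving (2) gives the following rounded values.

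| $q_{HL}$ | $r_H$ | $r$ | $p_H$ | $p_L-p_H$ | $\nu$ |
|---|---|---|---|---|---|
| 0.05 | 4.33 | 5.18 | 0.803 | −0.606 | 0.063 |
| 0.10 | 3.25 | 4.43 | 0.652 | −0.304 | 0.137 |
| 0.18 | 2.32 | 3.77 | 0.482 | 0.036 | 0.276 |

Assumption 3.4 holds in all three cases, including the last, where H is in the minority. For these strains, the endemic equilibrium is GAS on every strongly connected network on which it exists.

## 7 Conclusion

For two mutating strains on a common network, a condition on the strains alone guarantees global stability of the endemic equilibrium. Under the ordering of [11], it suffices that the dominant strain holds half of the infections, and this share is optimal over all networks and speeds. On undirected networks, the spectrum of the contact matrix decides whether the SNE is unique for all costs.

Some questions remain open. When Assumption 3.4 fails, we have only local stability on undirected networks with equal speeds and $N>1$. We have not determined the optimal share when all speeds are equal. Finally, our stability results hold protection fixed, so they do not establish convergence of learning dynamics to an SNE.

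## Appendix A: Proof of Theorem 3.6(a)

We evaluate the equations at extreme points of an invariant set, in the spirit of the fluctuation method [7]. The key is to compare the maximum of each strain with the minimum of the other. This fixes the order of the susceptible fractions at the two points.

**Lemma A.1.** *In (6), let $0\le m_H\le m_L$, $m_L>0$ and $p_L-p_H\le\nu=m_H/(1+m_L)$. Let $\Omega$ be a nonempty compact invariant set on which all $h_v,l_v,U_v$ are positive. Then $\Omega$ is a single point, at which $h=l$.*

*Proof.* Let $\bar h_v,\underline h_v,\bar l_v,\underline l_v$ be the maxima and minima of $h_v$ and $l_v$ over $\Omega$. Define
$$\theta=\max_v\max\Big\{\frac{\bar h_v}{\underline h_v},\ \frac{\bar h_v}{\underline l_v},\ \frac{\bar l_v}{\underline h_v}\Big\}\ge1.$$
If $\theta=1$, then $\bar h_v\le\underline l_v\le\bar l_v\le\underline h_v$ for all $v$, which proves the lemma. Suppose $\theta>1$. Fix a community $v$ attaining the maximum, and drop its index.

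Choose four points of $\Omega$, numbered 1 to 4, at which $h=\bar h$, $h=\underline h$, $l=\bar l$ and $l=\underline l$, respectively. From now on, $h_k,l_k,U_k$ denote the values in community $v$ at point $k$. A complete orbit in $\Omega$ passes through each point, so the extremal coordinate has zero derivative there. By (6), the quantities
$$
\begin{aligned}
F_1&=\bar h+m_H(\bar h-l_1),&F_2&=\underline h+m_H(\underline h-l_2),\\
F_3&=\bar l+m_L(\bar l-h_3),&F_4&=\underline l+m_L(\underline l-h_4)
\end{aligned}
$$
equal $U_v(Ph)_v$ at points 1 and 2, and $U_v(Pl)_v$ at points 3 and 4. In particular, they are positive. Applying the definition of $\theta$ in every community gives
$$\frac{F_1}{U_1}\le\theta\frac{F_2}{U_2},\qquad\frac{F_1}{U_1}\le\theta\frac{F_4}{U_4},\qquad\frac{F_3}{U_3}\le\theta\frac{F_2}{U_2}.\tag{10}$$

The function $U$ is strictly decreasing in both $h$ and $l$. Moreover, $(\bar h,l_1)\ge(h_4,\underline l)$ and $(h_3,\bar l)\ge(\underline h,l_2)$. Hence $U_1\le U_4$ and $U_3\le U_2$, and (10) yields
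$$F_1\le\theta F_4,\quad\text{with equality only if }h_4=\bar h\text{ and }l_1=\underline l,\tag{11}$$
$$F_3\le\theta F_2,\quad\text{with equality only if }h_3=\underline h\text{ and }l_2=\bar l.\tag{12}$$

**Case 1: $\theta=\bar h/\underline l$.** Then $\underline h\ge\underline l$, so $y:=h_4/\underline l\ge1$. Also $l_1/\bar h\le\theta\underline h/\bar h=\underline h/\underline l\le y$. Therefore
$$F_1/\bar h\ge1+m_H(1-y)\ge1+m_L(1-y)=F_4/\underline l.$$
Equality must then hold in (11), so $h_4=\bar h$ and $l_1=\underline l$. But these values give
$$F_1/\bar h\ge1>1+m_L(1-\theta)=F_4/\underline l,$$
contradicting (11).

**Case 2: $\theta=\bar l/\underline h$.** Then $\bar h\le\bar l$, so $y:=h_3/\bar l\le1$. Also $l_2/\underline h\ge\bar h/(\theta\underline h)=\bar h/\bar l\ge y$. Therefore
$$F_3/\bar l=1+m_L(1-y)\ge1+m_H(1-y)\ge F_2/\underline h.$$
Equality must then hold in (12), so $h_3=\underline h$ and $l_2=\bar l$. These values give $F_3/\bar l>1\ge F_2/\underline h$, contradicting (12).

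**Case 3: neither of the above.** Then $\theta=\bar h/\underline h$ and $\underline h<\underline l\le\bar l<\bar h$. Put
$$D=\bar h-\underline h,\qquad a=\frac{l_2-\underline h}{D},\qquad b=\frac{\bar h-l_1}{D},$$
so that $a,b\in(0,1)$. We have $F_1\ge\bar h=\theta\underline h\ge\theta F_2$. The first inequality in (10) therefore gives $U_1\ge U_2$. This says $p_HD\le p_L(l_2-l_1)$, that is,
$$p_H/p_L\le a+b-1.\tag{13}$$

Next, from (12) and (11),
$$
\begin{aligned}
\bar h-(1+m_L)(1-a)D&=(1+m_L)l_2-m_L\bar h\le F_3\le\theta F_2=\bar h-\theta m_HaD,\\
\underline h+m_HbD/\theta&=F_1/\theta\le F_4\le(1+m_L)l_1-m_L\underline h=\underline h+(1+m_L)(1-b)D.
\end{aligned}
$$
Thus $a\le1/(1+\theta\nu)$ and $b\le1/(1+\nu/\theta)$. Note that $\nu<1$. If $\nu>0$, then $\theta+1/\theta>2$ gives
$$a+b-1\le\frac{1-\nu^2}{1+\nu(\theta+1/\theta)+\nu^2}<\frac{1-\nu}{1+\nu}.$$
If $\nu=0$, the same strict bound on $a+b-1$ follows from $a,b<1$. With (13), this gives $p_L-p_H>\nu$, a contradiction. ∎

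To prove Theorem 3.6(a), exchange the names of the strains if necessary, so that the first alternative in Assumption 3.4 holds. Let $\mathcal K\subset\Delta\setminus\{0\}$ be nonempty and compact. By Theorem 3.2 and Lemma A.1, $\omega(\mathcal K)$ is a single point of $\Delta^\circ$. That point is an equilibrium, so it is $E$ by Theorem 3.3. Hence $E$ is GAS. ∎

## Appendix B: Proof of Theorem 3.6(b)

We use a phase argument of the kind familiar from negative-imaginary systems [9]. Rescaling $s$, we may take $\sigma_v=1$ in (7). The matrix $P$ is self-adjoint for the weights $n_vI_v^2/(w_v(1-I_v))$. It has an orthonormal eigenbasis with eigenvalues $1-e_k$, where $e_k\ge0$. Hats denote coefficients in this basis.

Suppose (7) has a nonzero solution with $\operatorname{Re}s\ge0$. By conjugation, assume $\operatorname{Im}s\ge0$. Put $y_v=p^\top b_v$ and $f_v=\kappa_vy_v$. Then
$$(s\tau+e_k\mathrm{Id}+M)\hat b_k=-\hat f_k\mathbf 1.\tag{14}$$
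Multiplying by the adjugate matrix and then by $p^\top$ gives $D_k(s)\hat y_k=-N_k(s)\hat f_k$, where
$$
\begin{aligned}
D_k(s)&=(s\tau_H+e_k+m_H)(s\tau_L+e_k+m_L)-m_Hm_L,\\
N_k(s)&=s\bar\tau+e_k+m_H+m_L,\qquad\bar\tau=p_H\tau_L+p_L\tau_H.
\end{aligned}
$$
Note that $N_k(s)\ne0$.

If $y=0$, then $\hat b_k=t_k(p_L,-p_H)^\top$ for some $t_k$. Subtracting the rows of (14) gives $t_kN_k(s)=0$, so $b=0$. Hence $y\ne0$. With $Z_k=D_k/N_k$, it follows that
$$\sum_kZ_k(s)|\hat y_k|^2=-\langle\operatorname{diag}(\kappa)y,y\rangle\in(-\infty,0).\tag{15}$$

The quadratic $D_k$ is nonnegative at $0$ and negative at $-(e_k+m_j)/\tau_j$ for both strains $j$. Its roots $-\mu_1,-\mu_2$ are therefore real, with
$$0\le\mu_1<(e_k+m_j)/\tau_j<\mu_2.$$
Choosing $j$ with the larger $\tau_j$ shows that $\mu_1<\zeta:=(e_k+m_H+m_L)/\bar\tau$. We have
$$Z_k(s)=\frac{\tau_H\tau_L}{\bar\tau}\,\frac{s+\mu_1}{s+\zeta}\,(s+\mu_2).$$

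If $s$ is real, every $Z_k(s)$ is nonnegative. If $\operatorname{Im}s>0$, each of the last two factors has argument in $(0,\pi/2)$, so $\operatorname{Im}Z_k(s)>0$ for every $k$. Both possibilities contradict (15). The Jacobian is therefore Hurwitz. ∎

## Appendix C: Proof of Theorem 3.7

**Choice of parameters.** Take $\beta_H=1/4$ and $\beta_L=1/7$. Given $p$ and $m_H,m_L>0$, set
$$
q_{LH}=\frac{m_H\beta_Hp_H}{p_L},\quad q_{HL}=\frac{m_L\beta_Lp_L}{p_H},\quad
\gamma_H=\beta_H(1+m_H)-q_{HL},\quad\gamma_L=\beta_L(1+m_L)-q_{LH}.
$$
If $m_L$ and $m_H/m_L$ are small, all rates are positive and $\beta_H/\gamma_H>1>\beta_L/\gamma_L$. Moreover $Kp=Bp$. So $r=1$, $\tau=\operatorname{diag}(4,7)$, and $p,m_H,m_L$ are the quantities appearing in (6).

Index the communities cyclically by $0,\dots,N-1$. Given $\kappa_v,\sigma_v>0$, put $I_v=\kappa_v/(1+\kappa_v)$ and $a_{v,v-1}=\sigma_v\kappa_v/I_{v-1}$, with all other entries zero. Then $I$ solves (4) for $z=0$, and $P$ is the cyclic shift. Define
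$$T_v(s)=\big(\mathrm{Id}+s\tau/\sigma_v+M+\kappa_v\mathbf 1p^\top\big)^{-1}.$$
By (7), wherever these inverses exist, a zero of $\det(\mathrm{Id}-T_0T_{N-1}\cdots T_1)$ is an eigenvalue of the Jacobian.

**A limiting equation.** For a large integer $n$, let $\kappa_0=\sigma_0=n$, $m_H=n^{-3}$, and $\kappa_v=n^{-3}$ for $v\ne0$. In both cases below, $m_L\to0$ and $m_H/m_L\to0$ as $n\to\infty$. All limits are locally uniform in $s$. The Sherman–Morrison formula gives
$$T_0\to\mathrm{Id}-\mathbf 1p^\top=(p_L,-p_H)^\top(1,-1).$$
If $T_{N-1}\cdots T_1\to Y(s)$, the determinant therefore tends to $1-f(s)$, where
$$f=p_L(Y_{11}-Y_{21})+p_H(Y_{22}-Y_{12}).$$
In both cases $f$ is entire and nonconstant. By Hurwitz's theorem, it suffices to find a root of $f=1$ with positive real part. Write $M_0=\begin{bmatrix}0&0\\-1&1\end{bmatrix}$.

**Case 1: any $p_H<1/2$.** Let $m_L=n^{-2}\ln2$. After community 0, place $n$ communities of speed $n$, then $n^2$ of speed $n^3$, then $n$ of speed $n$. In the outer blocks $T_v^{-1}=\mathrm{Id}+s\tau/n+O(n^{-2})$. In the middle block $T_v^{-1}=\mathrm{Id}+n^{-2}(\ln2)M_0+O(n^{-3})$. With $y=e^{-s}$,
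$$Y=e^{-s\tau}e^{-(\ln2)M_0}e^{-s\tau}=\begin{bmatrix}y^8&0\\y^{11}/2&y^{14}/2\end{bmatrix},\qquad
f=p_Ly^8-\frac{p_L}2y^{11}+\frac{p_H}2y^{14}.$$
This polynomial equals $0$ at $y=0$ and $p_L+\frac12>1$ at $y=-1$. So it equals $1$ at some $y\in(-1,0)$. The root $s=-\ln|y|+\mathrm i\pi$ has positive real part.

**Case 2: equal speeds.** Let $m_L=\mu/n$ with $\mu>0$. After community 0, place $n$ communities of speed $n$. Then $Y=\exp(-s\tau-\mu M_0)$, and
$$f=(1-p_H)e^{-4s}\Big(1-\mu\frac{1-e^{-3s-\mu}}{3s+\mu}\Big)+p_He^{-7s-\mu}.$$
At $(s,\mu,p_H)=(\mathrm i\pi/2,0,0)$ we have $f=1$, $\partial_sf=-4$ and $\partial_\mu f=2(1+\mathrm i)/(3\pi)$. The implicit function theorem gives a smooth root $s(\mu,p_H)$ with $\partial_\mu s(0,0)=(1+\mathrm i)/(6\pi)$. Fix a small $\mu>0$, so that $\operatorname{Re}s(\mu,0)>0$. By continuity, $\operatorname{Re}s(\mu,p_H)>0$ for all sufficiently small $p_H$. ∎

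## Appendix D: Proof of Corollary 5.1

The proof of Lemma 3.1 shows that every nonzero solution has $S\gg0$ and $x^L\gg0$ for $t>0$. If $x^H(0)\ne0$, it also has $x^H\gg0$.

**Part (a).** For small $\varepsilon>0$, the vector $\ell=(\varepsilon,1)^\top$ satisfies $\ell^\top(\rho(G)B-K)\gg0$. As in Theorem 3.2, identity (3) shows that $\Omega=\omega(\mathcal K)$ avoids the origin for every compact $\mathcal K\subset\Delta\setminus\{0\}$. Hence $S\gg0$ and $x^L\gg0$ on $\Omega$.

Suppose $\theta=\max_v\bar x_v^H/\underline x_v^L>0$, with extrema taken over $\Omega$, and fix a maximizing $v$. Let $S'$ be the value of $S_v$ at a point where $x_v^H$ is maximal. Let $S''$ and $y$ be the values of $S_v$ and $x_v^H$ at a point where $x_v^L$ is minimal. Then $S'\le S''$. The extremal coordinates have zero derivative, so, as in (10),
$$\frac{\bar x_v^H}{r_H}\le\theta\,\frac{S'}{S''}\Big(\frac{\underline x_v^L}{r_L}-\frac{q_{HL}\,y}{\beta_L}\Big).$$
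Either $y>0$, or $y=0<\bar x_v^H$ and then $S'<S''$. In both cases $1/r_H<1/r_L$, a contradiction.

So $x^H=0$ on $\Omega$. Thus $\Omega$ is a compact invariant set of the single-virus system that avoids the origin. By Proposition 1.1, it is the endemic equilibrium of that system.

**Part (b).** The hypothesis gives $\beta_H\gamma_L-\beta_Ld_H\ge\beta_Hq_{HL}>0$. Hence $r=r_H>r_L$, and (2) holds with
$$\frac{p_H}{p_L}=\frac{\beta_H\gamma_L-\beta_Ld_H}{\beta_Hq_{HL}}\ge1.$$
System (6) is valid with $m_H=0<m_L$, and the parameter conditions of Lemma A.1 hold. An equilibrium with $h=l$ satisfies (4), so it is the stated one. It therefore suffices to show that $x^H$ stays away from zero, uniformly over compact sets of initial states with $x^H\ne0$.

Let $J$ be the attracting equilibrium of the system with strain L alone; $J=0$ is allowed. The spectral radius of $r_H\operatorname{diag}(\mathbf 1-J)G$ equals $\mathcal R_0$ if $J=0$, and $r_H/r_L$ otherwise. It exceeds one in both cases. Choose $S^-$ with $\mathbf 1-J\gg S^-\gg0$ and $\rho(r_H\operatorname{diag}(S^-)G)>1$. The irreducible Metzler matrix
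$$\operatorname{diag}(\sigma)\big(\beta_H\operatorname{diag}(S^-)G-d_H\mathrm{Id}\big)$$
then has an eigenvalue $c>0$ with a left eigenvector $\zeta\gg0$. The function $W=\zeta^\top x^H$ satisfies $\dot W\ge cW$ whenever $S\ge S^-$. It always satisfies $\dot W\ge-c'W$, where $c'=d_H\max_v\sigma_v$.

Solutions with $x^H=0$ are bounded above by the single-virus solution starting at $\mathbf 1$, which tends to $J$. So there is $T>0$ such that $S(T)\gg S^-$ for all of them. By compactness and continuous dependence, there is $\varepsilon>0$ such that $W(0)\le\varepsilon$ implies $S(T)\gg S^-$.

Now let $t\ge T$ and $W(t)\le\varepsilon e^{-c'T}$. Then $W(t-T)\le\varepsilon$, so $S(t)\gg S^-$ and $\dot W(t)\ge cW(t)$. Consequently
$$W(t)\ge e^{-c'T}\min\{\varepsilon,W(0)\}\qquad\text{for all }t\ge0,$$
which is the required bound. ∎
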